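\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Log-concavity and efficient sampling for\\ Riesz kernels of hyperbolic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be a complete hyperbolic polynomial in $n$ variables, of any degree. We prove that $p^{-\alpha}$ is the Laplace transform of a log-concave function whenever $\alpha\ge Cn$, and we give polynomial-time algorithms that evaluate this function and sample from the associated exponential family. The threshold is optimal up to the absolute constant $C$, even for positivity; the previous threshold was quadratic in $n$. In the linear range, the Gaussian approximation to the inversion integral can be wrong by an exponential factor. We show instead that a Langevin diffusion in complex space computes the integral.

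As an application, any $m$ quadratic measurements of a Gaussian matrix with $k\ge 2Cm$ columns are jointly log-concave. In the corresponding rank-$k$ inference problem, the evidence and the Bayes estimator can be approximated in polynomial time, with polylogarithmic dependence on the noise level.
\end{abstract}

\section{Introduction}

A standard way to simplify a problem in Bayesian inference is to pass from the unknown to its sufficient statistics. The price is that the density of the statistics is an integral over a level set. This density need not be log-concave, and often only its Laplace transform is known.

The Bingham distribution $\propto\exp(x^\top Ax)$ on the sphere is a simple example. Up to an explicit factor, its normalizing constant is the value at $1$ of the function with Laplace transform $\det(zI-A)^{-1/2}$. Ge, Lee, Lu and Risteski \cite{GLLR} gave a polynomial-time sampler for this distribution, and asked for extensions to higher rank and to other non-log-concave families. With $k$ columns and $n$ quadratic statistics, the transform becomes $\det(A_0+\sum_{i\le n}z_iA_i)^{-k/2}$. We show that the non-log-concavity disappears at the level of the statistics once $k$ is a large multiple of $n$. The only property of the determinant that we need is that it has real zeros on lines.

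Let $p$ be a real polynomial on $\R^n$ of degree at most $d$, and let $D$ be a convex connected component of $\{p>0\}$. We assume throughout that for all $x\in D$ and $a\in\R^n$,
\begin{equation}\label{e:rz}
p(x+sa)=p(x)\prod_{j=1}^d(1+s\lambda_j)\qquad\text{with real }\lambda_j=\lambda_j(x,a).
\end{equation}
This holds for a symmetric matrix pencil on the set where it is positive definite. By \cite{Gar}, it also holds for every \emph{hyperbolic} polynomial on its hyperbolicity cone. To allow for Gaussian noise we fix a matrix $\Sigma\succeq0$, possibly zero. For $\alpha>0$ put
\[
\Phi(x)=-\alpha\log p(x)+\tfrac12x^\top\Sigma x,\qquad y_x=-\nabla\Phi(x),\qquad H_x=\nabla^2\Phi(x).
\]
We assume $H_x\succ0$ on $D$. For hyperbolic $p$ and $\Sigma=0$, this says that $p$ is \emph{complete}: it cannot be written in fewer variables.

Our main theorem is as follows. Here and below, $C$ is one sufficiently large absolute constant.

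\begin{thm}\label{t:main}
If $\alpha\ge Cn$, there is a continuous log-concave function $R:\R^n\to[0,\infty)$ with
\begin{equation}\label{e:laplace}
e^{\Phi(x)}=\int_{\R^n}e^{-x^\top y}R(y)\,dy\qquad\text{for all }x\in D.
\end{equation}
It is positive exactly on $\Omega=\{y_x:x\in D\}$, and $\frac12H_x^{-1}\preceq-\nabla^2\log R(y_x)\preceq\frac32H_x^{-1}$.
\end{thm}

For $\Sigma=0$, the function $R$ is called the \emph{Riesz kernel} of $p^{-\alpha}$. The linear threshold cannot be improved. For $p=x_1^2-x_2^2-\dots-x_n^2$, no positive measure has transform $p^{-\alpha}$ when $0<\alpha<(n-2)/2$; see \cite{SS}. For $\alpha>(n-2)/2$ the kernel is proportional to $p(y)^{\alpha-n/2}$ on the forward cone, which is log-concave only if $\alpha\ge n/2$.

By \eqref{e:laplace}, each $x\in D$ defines a probability distribution $P_x(dy)=e^{-\Phi(x)-x^\top y}R(y)\,dy$ with mean $y_x$. The proof of Theorem~\ref{t:main} also gives algorithms for these distributions.

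\begin{thm}\label{t:alg}
Let $\alpha\ge Cn$, $x\in D$ and $0<\ep<1/2$. Assume oracles for evaluating $p$ and for solving univariate polynomial equations.
\begin{enumerate}
\item One can sample from $P_x$ within total variation distance $\ep$ in time $\poly(n,d,\alpha,1/\ep)$.
\item For any $y$ with $|H_x^{-1/2}(y-y_x)|\le1$, one can estimate $R(y)$ within a factor $1\pm\ep$, with probability $3/4$, in time $\poly(n,d,\alpha,1/\ep)$.
\item Let $\nu=n+\log(1/\ep)$. If $\alpha\ge C\nu$, one can compute $R(y_x)$ within a factor $1\pm\ep$ deterministically, in time $\poly(d)(2n)^{O(J)}$ with $J=\lceil\log(\nu/\ep)/\log\frac{2\alpha}{C\nu}\rceil$. This is polynomial if $\alpha\ge C\nu^{1+\delta}$ for a fixed $\delta>0$.
\end{enumerate}
\end{thm}

These bounds depend neither on the coefficients of $p$ nor on the distance from $x$ to $\partial D$. Given $y\in\Omega$, a point $x$ as in part 2 is found by minimizing the convex function $\Phi(x)+x^\top y$.

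The main tool is Theorem~\ref{t:zero}. It says that if $U$ is holomorphic and $|U|\le r^2/1000$ on a complex ball of radius $3r$, with $r^2\ge1000n$, then the Gaussian integral of $e^U$ over the real ball of radius $r$ does not vanish. Moreover, averages against this complex weight are approximated by averages over a rapidly mixing diffusion, although the phase of $e^U$ may wind a number of times proportional to $n$.

\subsection{Related work}

We begin with Riesz kernels, and then turn to complex integrals and to sampling.

Scott and Sokal \cite{SS} asked whether every homogeneous polynomial with the half-plane property has a completely monotone negative power. Micha\l ek, Sturmfels, Uhler and Zwiernik \cite{MSUZ} introduced hyperbolic exponential families and conjectured that every hyperbolic polynomial has a nonnegative Riesz kernel for some exponent. The case of elementary symmetric polynomials was proved in \cite{KMS}.

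The closest work is that of Wei \cite{Wei}, who proved the conjecture, together with strict log-concavity, for $\alpha$ at least a constant times $n^2$. That proof compares the inversion integral at its saddle point with a Gaussian integral. We start from the same integral (Lemmas~\ref{l:local} and~\ref{l:inv}), but the comparison is false below the quadratic threshold. For $p=1-|x|^2$, the ratio of $R(0)$ to its Gaussian approximation is
\[
\alpha^{n/2}\,\Gamma(\alpha-n/2)/\Gamma(\alpha)=e^{\Theta(n^2/\alpha)}\qquad(\alpha\ge n).
\]
The same quadratic barrier appears in high-dimensional versions \cite{Kat} of the saddlepoint approximation \cite{Dan}. Barvinok and Rudelson \cite{BR} proved non-vanishing of such integrals for determinants under a spectral condition, again by showing that a Gaussian term dominates.

Langevin dynamics for complex weights was proposed by Parisi \cite{Par} and Klauder \cite{Kla}. It can converge to a wrong answer. Aarts, Seiler and Stamatescu \cite{ASS} gave a formal justification by integration by parts, and identified boundary terms as the obstruction. Our proof of Theorem~\ref{t:zero} is a quantitative version of their argument for a truncated drift, combined with a test function that bounds the integral from below. Other approaches to complex integrals in high dimension use maximum principles \cite{SW}, martingales \cite{IM} or sparse dependence \cite{Bar26}. Part 3 of Theorem~\ref{t:alg} uses Barvinok's interpolation method \cite{Bar16} and, like \cite{GLLR}, ends with explicit integrals of polynomials.

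For the Bingham distribution itself, Power \cite{Pow} bounded the cost of a simple rejection sampler uniformly in $A$. For higher-rank models, \cite{MR} and \cite{LE} analyze Langevin dynamics on the matrix factor at low temperature, under assumptions on the instance. A general hyperbolic polynomial has no such factor, since it may have no power that is a definite determinant \cite{Bra}.

\subsection{Application to rank-$k$ matrix inference}

Let $X\in\R^{d\times k}$ have independent standard Gaussian entries, and let $A_1,\dots,A_m$ be linearly independent symmetric matrices. We observe
\[
b=y+\sigma\xi,\qquad y_i=\Tr(X^\top A_iX),\qquad \xi\sim N(0,I_m).
\]
This is the measurement model of \cite{MR} with a Gaussian prior. The posterior of $X$ is in general far from log-concave. Put $N=d+k+\sigma+\sigma^{-1}+|b|+\max_i\|A_i\|_F$.

\begin{cor}\label{c:inf}
Let $k\ge2Cm$. Then $y$ has a log-concave density, and so its posterior is log-concave for every $b$ and $\sigma>0$. In time $\poly(d,k,\log N,1/\ep)$, with probability $3/4$, one can estimate the evidence (the density of the observation at $b$) within a factor $1\pm\ep$, and find $\widehat S$ with
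\[
(1-\ep)\,\E[XX^\top\mid b]\preceq\widehat S\preceq(1+\ep)\,\E[XX^\top\mid b].
\]
\end{cor}

Nothing further is assumed about the $A_i$, and $b$ need not come from the model. For $d<k$, log-concavity is inherited from the Wishart density. The content of the corollary is that $d$ is arbitrary.

Rank linear in $m$ is necessary for log-concavity. Let $X_0,\dots,X_m$ be rows of $X$ and let $y_i=X_0^\top X_i$. The density of $y$ is $\E[(2\pi|X_0|^2)^{-m/2}e^{-|y|^2/2|X_0|^2}]$, which is unbounded near $0$ when $k\le m$. By contrast, the range of $X\mapsto y$ is already convex for $k\ge\sqrt{2m}$ \cite{Bar95,Pat}.

\section{Algorithm based on complex Langevin dynamics}

The sampler is Algorithm~\ref{a:main}. The function $U_x$ is defined in \eqref{e:U}, and the truncation $\Pi$ just before \eqref{e:sde}. The parameters $K,T,\eta$ are chosen in Lemma~\ref{l:eval}. When $\ep$ is exponentially small in $\alpha$ we can afford time $2^{O(n)}$, and we use a direct method instead.

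\begin{algorithm}[h!]
\caption{Sampling from $P_x$}\label{a:main}
\begin{algorithmic}[1]
\Require $p,\alpha,\Sigma$, a point $x\in D$, and an accuracy $\ep$
\Ensure An approximate sample from $P_x$
\State Set $r=10^{-7}\sqrt\alpha$ and $\rho=r/6000$;
\Function{Density}{$u$}
\State Let $U(z)=U_x(z)+iu^\top z$;
\For{$j=1\to K$}
\State Set $Z_j=0\in\CC^n$;
\State Repeat $\lceil T/\eta\rceil$ times, each time with a fresh real $\xi\sim N(0,I_n)$:
\[
Z_j\gets Z_j+\eta\bigl(-Z_j+\tfrac jK\nabla U(\Pi Z_j)\bigr)+\sqrt{2\eta}\,\xi;
\]
\EndFor
\State \Return $\exp\bigl(\frac1K\sum_j\re U(\Pi Z_j)\bigr)$;
\EndFunction
\State Run the lazy Metropolis ball walk on $\{u\in\R^n:|u|\le\rho\}$ with weights \textsc{Density}$(u)$;
\State \Return $y_x+H_x^{1/2}u$;
\end{algorithmic}
\end{algorithm}

As in \cite{GLLR}, we use real arithmetic. Elementary and incomplete gamma functions have unit cost, as do uniform, Gaussian and gamma random variables. Derivatives of $p$ are obtained by interpolation along lines. The branch of $\log p(x+z)$ for complex $z$ is obtained by factoring $s\mapsto p(x+sz)$. We write $|z|$ for the Hermitian norm, $B_r\subset\R^n$ and $\B_r\subset\CC^n$ for closed balls about $0$, and $\gamma$ for the standard Gaussian measure on $\R^n$ and its density.

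The analysis has four steps.
\begin{enumerate}
\item Fourier inversion expresses $R$ as the Gaussian integral of $e^U$, for a holomorphic $U$ that is small compared with $|z|^2$ on a ball of radius of order $\sqrt\alpha$.
\item A complex diffusion computes averages against $e^U\gamma$. This forces the integral to be nonzero.
\item Cauchy's estimate then bounds covariances, which gives log-concavity.
\item Simulating the diffusion evaluates $R$, and log-concavity turns evaluation into sampling.
\end{enumerate}

\paragraph{Reduction to a Gaussian integral}
Taking $s=i$ in \eqref{e:rz} shows that $p$ has no zeros in the convex tube $D+i\R^n$. Hence $\Phi$ extends holomorphically to the tube. Let $U_x$ be its Taylor remainder in normalized coordinates:
\begin{equation}\label{e:U}
\Phi(x+iH_x^{-1/2}z)=\Phi(x)-iy_x^\top H_x^{-1/2}z-\tfrac12z^\top z+U_x(z).
\end{equation}

\begin{lem}\label{l:local}
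For every $x\in D$, the function $U_x$ is holomorphic for $|z|<\sqrt\alpha$, and
\begin{align}
|U_x(z)|&\le2|z|^3/\sqrt\alpha&&\text{for }z\in\B_{\sqrt\alpha/4},\label{e:cubic}\\
|e^{U_x(t)}|\,e^{-|t|^2/2}&\le(1+|t|^2/\alpha)^{-\alpha/2}&&\text{for }t\in\R^n.\label{e:decay}
\end{align}
\end{lem}
\begin{proof}
For real $t$, put $a=H_x^{-1/2}t$ and $\lambda_j=\lambda_j(x,a)$. Then $|t|^2=\alpha\sum_j\lambda_j^2+a^\top\Sigma a$. If $|t|<\sqrt\alpha$, all $|\lambda_j|<1$, so $x+a\in D$. This gives the first claim.

For $l\ge3$, the degree-$l$ Taylor term of $t\mapsto\Phi(x+a)$ is $Q_l(t)=(-1)^l\frac\alpha l\sum_j\lambda_j^l$. Thus $|Q_l(t)|\le\frac\alpha l(|t|/\sqrt\alpha)^l$. By Banach's theorem \cite{Ban}, a symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal. Expanding $z=\re z+i\im z$ therefore gives $|Q_l(z)|\le\frac\alpha l(\sqrt2|z|/\sqrt\alpha)^l$. Summing $U_x(z)=\sum_{l\ge3}Q_l(iz)$ proves \eqref{e:cubic}.

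Finally, the left side of \eqref{e:decay} equals
\[
e^{-a^\top\Sigma a/2}\prod_j(1+\lambda_j^2)^{-\alpha/2}\le\Bigl(1+\frac{a^\top\Sigma a}\alpha+\sum_j\lambda_j^2\Bigr)^{-\alpha/2}.\qedhere
\]
\end{proof}

Given a radius $r$ and a function $h$ holomorphic near $\B_{3r}$, write $\|h\|=\sup_{\B_{3r}}|h|$. Cauchy's estimates give
\begin{equation}\label{e:cauchy}
|\nabla h|\le\|h\|/r,\qquad\|\nabla^2h\|_{\rm op}\le4\|h\|/r^2\qquad\text{on }\B_{2r}.
\end{equation}
Define $R(y)=(2\pi)^{-n}\int_{\R^n}e^{\Phi(x+it)+(x+it)^\top y}\,dt$. For $y=y_x+H_x^{1/2}u$, a change of variables gives
\begin{equation}\label{e:g}
R(y)=\frac{e^{\Phi(x)+x^\top y}}{\sqrt{\det(2\pi H_x)}}\,g_x(u),\qquad g_x(u)=\int_{\R^n}e^{U_x(t)+iu^\top t}\,d\gamma(t).
\end{equation}

\begin{lem}\label{l:inv}
Let $\alpha\ge Cn$. Then $R$ is real, twice continuously differentiable, independent of $x$, and satisfies \eqref{e:laplace}. The set $\Omega$ is open and convex, and $R=0$ outside it. Moreover,
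\begin{equation}\label{e:env}
|g_x(u)|\le100^ne^{-\sqrt n|u|}\qquad\text{for all }x\in D,\ u\in\R^n.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{e:decay}, $|e^{\Phi(x+it)}|=O((1+|t|)^{-\alpha})$ locally uniformly in $x$. This allows two differentiations in $y$. It also allows us to move the contour from $x$ to any $x'\in D$, by Cauchy's theorem in the direction $x'-x$. The symmetry $t\mapsto-t$ shows that $R$ is real.

By \eqref{e:decay} and Lemma~\ref{l:student}, $|g_{x'}|\le8\cdot3^n$ for every $x'\in D$. Take $x'=x-H_x^{-1/2}v$, where $|v|=\sqrt n$ and $v^\top u=\sqrt n|u|$. By \eqref{e:U} and \eqref{e:cubic},
\[
\Phi(x')+x'^\top y-\Phi(x)-x^\top y=-v^\top u+\tfrac12|v|^2+U_x(iv)\le n-\sqrt n|u|.
\]
Also $H_x^{-1/2}H_{x'}H_x^{-1/2}=I-\nabla^2U_x(iv)\succeq\frac12I$, by \eqref{e:cubic} and \eqref{e:cauchy} with $r=\sqrt n$. Comparing \eqref{e:g} at $x$ and at $x'$ gives $|g_x(u)|\le8(3\sqrt2e)^ne^{-\sqrt n|u|}$, which implies \eqref{e:env}. Consequently
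\begin{equation}\label{e:L1}
\int e^{-x^\top y}|R(y)|\,dy\le c_ne^{\Phi(x)},
\end{equation}
with $c_n$ independent of $x$. Fourier inversion now gives \eqref{e:laplace}.

The function $\Phi$ is smooth, strictly convex, and tends to $+\infty$ at $\partial D$. The range of its gradient is therefore the interior of the domain of its convex conjugate \cite[Theorem 26.5]{Roc}. So $\Omega$ is open and convex.

Let $y_0\notin\overline\Omega$. Choose a vector $v$, a number $a$ and a ball $B$ around $y_0$ such that $v^\top y\ge a$ on $\Omega$ and $v^\top y\le a-1$ on $B$. While $x+sv\in D$ we have $\frac d{ds}\Phi(x+sv)\le-a$, so this ray never reaches $\partial D$. Applying \eqref{e:L1} at $x+sv$ gives $\int_B|R|=O(e^{-s})$ as $s\to\infty$. Hence $R=0$ outside $\overline\Omega$, and by continuity also on $\partial\Omega$.
\end{proof}

\paragraph{The complex diffusion}
Put $\kappa=10^{-3}$. Let $\varphi:[0,\infty)\to[0,2]$ be a fixed $C^4$ piecewise polynomial with $0\le\varphi'\le1$, equal to the identity on $[0,1]$ and eventually constant. The map $\Pi z=r\varphi(|z|/r)z/|z|$ is $1$-Lipschitz, takes values in $\B_{2r}$, and is the identity on $\B_r$.

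For $U$ holomorphic near $\B_{3r}$, consider the diffusion in $\CC^n$
\begin{equation}\label{e:sde}
dZ_s=V(Z_s)\,ds+\sqrt2\,dW_s,\qquad V(z)=-z+\nabla U(\Pi z),
\end{equation}
where $W$ is a Brownian motion in the \emph{real} subspace $\R^n$. Write
\[
I_U(h)=\int_{B_r}he^U\,d\gamma,\qquad\av h_U=I_U(h)/I_U(1).
\]

\begin{thm}\label{t:zero}
Suppose that $r^2\ge1000n$ and $\|U\|\le\kappa r^2$. Then $|I_U(1)|\ge\frac12e^{-\kappa r^2}$. The diffusion \eqref{e:sde} has a stationary law $\mu_U$, and for every $h$ holomorphic near $\B_{3r}$,
\[
\Bigl|\av h_U-\int h(\Pi z)\,d\mu_U(z)\Bigr|\le e^{-r^2/200}\|h\|.
\]
In particular, $|\av h_U|\le2\|h\|$.
\end{thm}
\begin{proof}
By \eqref{e:cauchy}, $\nabla U\circ\Pi$ is bounded by $\kappa r$ and is $4\kappa$-Lipschitz. Let $Z_s(z)$ be the solution started at $z$. Solutions driven by the same noise satisfy
\begin{equation}\label{e:contract}
|Z_s(z)-Z_s(z')|\le e^{-s/2}|z-z'|,\qquad|Z_s(z)-e^{-s}z-G_s|\le\kappa r,
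\end{equation}
where $G$ is the real Ornstein--Uhlenbeck process $dG=-G\,ds+\sqrt2\,dW$ with $G_0=0$. The semigroup thus contracts the $1$-Wasserstein distance. So there is a stationary law $\mu_U$, and $\int|z|\,d\mu_U\le\sqrt n+\kappa r\le r$.

Let $w_s(z)=\E\,h(\Pi Z_s(z))$ and $\bar h=\int h\circ\Pi\,d\mu_U$. On $B_r$ we have $w_0=h$, and $w_s\to\bar h$ uniformly. We will show that $I_U(w_s)$ hardly changes with $s$.

Regard $\CC^n$ as $\R^{2n}$, and let $dw_s$ denote the real differential. The functions $V$ and $h\circ\Pi$ have bounded derivatives of orders one to three, so $w_s$ solves the Kolmogorov backward equation. With $\nabla$ and $\Delta$ acting in the real directions only, this equation reads
\begin{equation}\label{e:back}
\partial_sw_s=\Delta w_s+dw_s[V]=\bigl(\Delta w_s+V^\top\nabla w_s\bigr)+\mathcal E_s,\qquad
\mathcal E_s=dw_s[i\im V]-i\,dw_s[\im V].
\end{equation}
Put $L_s=e^{-s/2}\|h\|/r$ and $q=e^{n-r^2/64}$. For every path of the noise, $z\mapsto h(\Pi Z_s(z))$ is $L_s$-Lipschitz, by \eqref{e:cauchy} and \eqref{e:contract}.

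On $B_r$ we have $V=\nabla\log(e^U\gamma)$. The term in parentheses in \eqref{e:back}, multiplied by $e^U\gamma$, is therefore $\operatorname{div}(e^U\gamma\nabla w_s)$. By the divergence theorem and Lemma~\ref{l:gauss}, its integral over $B_r$ has modulus at most $e^{\kappa r^2}L_s\cdot2q/r$.

The term $\mathcal E_s$ measures the failure of the Cauchy--Riemann equations. Suppose that the path started at $t\in B_r$ stays in the interior of $\B_r$ up to time $s$. Then the differential $Y$ of the flow solves $\dot Y=(-I+\nabla^2U(Z))Y$, so it is complex linear. So is the differential of $z\mapsto h(\Pi Z_s(z))$ at $t$. Such paths contribute nothing to $\mathcal E_s(t)$. Since $|\im V(t)|\le\kappa r$, we get
\[
|\mathcal E_s(t)|\le2\kappa rL_s\,\Pr\Bigl(\sup_{s'\le s}|Z_{s'}(t)|\ge r\Bigr).
\]
If $|t|\le r/2$, this event forces $\sup_{s'\le s}|G_{s'}|\ge r/4$, by \eqref{e:contract}. By Lemma~\ref{l:gauss}, that has probability at most $(1+s)q$, and the points $|t|>r/2$ have Gaussian measure at most $q$. Altogether,
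\[
\Bigl|\frac d{ds}I_U(w_s)\Bigr|\le e^{\kappa r^2}L_s\,q\Bigl(\frac2r+2\kappa r(2+s)\Bigr)\le(1+s)e^{-s/2}e^{\kappa r^2}q\,\|h\|.
\]
Integrating over $s\ge0$ and using $r^2\ge1000n$ gives
\begin{equation}\label{e:key}
|I_U(h)-\bar h\,I_U(1)|\le6e^{\kappa r^2}q\,\|h\|\le e^{-r^2/100}\|h\|.
\end{equation}

Now apply \eqref{e:key} to $h=e^{-U}$. Then $I_U(h)=\gamma(B_r)\ge3/4$ and $|\bar h|\le\|h\|\le e^{\kappa r^2}$. Hence
\[
e^{\kappa r^2}|I_U(1)|\ge\tfrac34-e^{-9r^2/1000}\ge\tfrac12.
\]
This is the first claim. Dividing \eqref{e:key} by $|I_U(1)|$ gives the second.
\end{proof}

\paragraph{Log-concavity}
From now on $r=10^{-7}\sqrt\alpha$ and $\rho=\kappa r/6$, as in Algorithm~\ref{a:main}. Since $C$ is large, $r^2$ and $\rho^2$ are large multiples of $n$. By \eqref{e:cubic}, $\|U_x\|\le54r^3/\sqrt\alpha\le\kappa r^2/2$. So Theorem~\ref{t:zero} applies to
\[
U(z)=U_x(z)+iu^\top z\qquad\text{for every }u\in B_\rho.
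\]
Together with \eqref{e:decay} and Lemma~\ref{l:student}, it shows that the rest of $\R^n$ is negligible:
\begin{equation}\label{e:tail}
\int_{|t|>r}(1+|t|^2)|e^U|\,d\gamma\le8\cdot3^ne^{-r^2/8}\le e^{-r^2/10}|I_U(1)|.
\end{equation}
In particular $|g_x(u)|\ge\frac14e^{-\kappa r^2}$, and we may define $[h]_U=g_x(u)^{-1}\int_{\R^n}he^U\,d\gamma$. If $h$ is holomorphic near $\B_{3r}$ and $|h(t)|\le2(1+|t|^2)$ on $\R^n$, then \eqref{e:tail} gives
\begin{equation}\label{e:full}
\bigl|[h]_U-\av h_U\bigr|\le4e^{-r^2/10}(1+\|h\|).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We have just seen that $g_x(0)\ne0$ for all $x\in D$. So the real continuous function $R$ has no zero on the convex set $\Omega$. It vanishes elsewhere and its Laplace transform is positive, so $R>0$ on $\Omega$. It remains to prove the bounds on the Hessian, which imply log-concavity.

Take $U=U_x$, and write $\Cov(h_1,h_2)=\av{h_1h_2}_U-\av{h_1}_U\av{h_2}_U$. By Theorem~\ref{t:zero}, the function $\theta\mapsto\av{h_1}_{U+\theta h_2}$ is holomorphic and bounded by $2\|h_1\|$ on the disc $|\theta|\,\|h_2\|\le\kappa r^2/2$. Its derivative at $0$ is the covariance, so
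\[
|\Cov(h_1,h_2)|\le\frac{4\|h_1\|\|h_2\|}{\kappa r^2}.
\]
Fix a real unit vector $v$ and let $\ell(z)=v^\top z$. Then $\|\ell\|=3r$. Cauchy's estimate and \eqref{e:cubic} on $\B_{4r}$ give $\|\partial_vU\|\le128r^2/\sqrt\alpha$. Hence
\[
|\Cov(\ell,\partial_vU)|\le\frac{1536\,r}{\kappa\sqrt\alpha}<0.16.
\]

Let $h=\ell-\av\ell_U$, so that $|h|\le7r$ on $B_r$. Integrate the identity
$\partial_v(he^U\gamma)=(1+h\,\partial_vU-h\ell)e^U\gamma$
over $B_r$ and divide by $I_U(1)$. Bounding the boundary term by Lemma~\ref{l:gauss}, we obtain
\[
|1+\Cov(\ell,\partial_vU)-\Cov(\ell,\ell)|\le28\,e^{2\kappa r^2+n-r^2/64}<0.01.
\]
Finally, $-\partial_v^2\log g_x(0)=[\ell^2]_U-[\ell]_U^2$, which by \eqref{e:full} is within $0.01$ of $\Cov(\ell,\ell)$. It therefore lies in $[\frac12,\frac32]$. By \eqref{e:g}, this is the claimed bound at $y_x$.
\end{proof}

\paragraph{Evaluating the density}
Next we turn Theorem~\ref{t:zero} into an estimator.

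\begin{lem}\label{l:eval}
Let $\alpha\ge Cn$ and $U=U_x+iu^\top z$. The following can be done with failure probability $\delta$.
\begin{enumerate}
\item For any $u\in\R^n$, estimate $g_x(u)$ to additive error $\ep$ in time $\poly(2^n,d,1/\ep)\log(1/\delta)$.
\item For $u\in B_\rho$, estimate $g_x(u)$ to relative error $\ep$ in time $\poly(n,d,\alpha,1/\ep)\log(1/\delta)$. With the same bound, estimate $[h]_U$ to additive error $\ep$, given an oracle for a function $h$ that is holomorphic near $\B_{3r}$ and satisfies $|h|\le2$ on $\B_{3r}\cup\R^n$.
\end{enumerate}
\end{lem}
\begin{proof}
Use importance sampling from the Student density $\propto(1+|t|^2/\alpha)^{-\alpha/2}$. By \eqref{e:decay} and Lemma~\ref{l:student}, this gives unbiased estimators of $g_x(u)$ and of $\int he^U d\gamma$ that are bounded by $16\cdot3^n$. Hoeffding's inequality proves part 1. It also proves part 2 when $\ep\le e^{-r^2/400}$, because $3^n$ and $1/g_x(u)\le4e^{\kappa r^2}$ are then polynomial in $1/\ep$.

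Let $\ep>e^{-r^2/400}$. Theorem~\ref{t:zero} applies to $\theta U$ for all $\theta\in[0,1]$, so
\[
\log|I_U(1)|=\log\gamma(B_r)+\re\int_0^1\av U_{\theta U}\,d\theta.
\]
We replace $|I_U(1)|$ by $g_x(u)$, drop $\log\gamma(B_r)$, and replace $\av U_{\theta U}$ by $\int U\circ\Pi\,d\mu_{\theta U}$. By \eqref{e:tail}, Lemma~\ref{l:gauss} and Theorem~\ref{t:zero}, the total error is $O(r^2e^{-r^2/200})\le\ep/10$. The derivative of $\av U_{\theta U}$ in $\theta$ has modulus at most $6\|U\|^2$, so a Riemann sum with $K$ points adds an error $O(r^4/K)$.

By \eqref{e:contract}, the diffusion started at $0$ is within $1$-Wasserstein distance $re^{-T/2}$ of stationarity at time $T$. Its drift is $2$-Lipschitz. By Gr\"onwall's inequality, the Euler scheme with step $\eta$ therefore has mean error at most $\poly(r)e^{O(T)}\sqrt\eta$. The function $U\circ\Pi$ is $\kappa r$-Lipschitz and bounded by $\kappa r^2$. Take
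\[
T=O(\log(r/\ep)),\qquad1/\eta=\poly(r/\ep),\qquad K=\poly(r/\ep)\log(1/\delta).
\]
Then Hoeffding's inequality shows that \textsc{Density}$(u)$ has relative error at most $\ep$ with probability $1-\delta$. To estimate $[h]_U$, average $h(\Pi Z)$ over independent runs with $\theta=1$, and use Theorem~\ref{t:zero} and \eqref{e:full}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
Part 2 follows from \eqref{e:g} and Lemma~\ref{l:eval}, since $\rho\ge1$.

\emph{Part 1.} Under $P_x$, the vector $u=H_x^{-1/2}(y-y_x)$ has density $(2\pi)^{-n/2}g_x(u)$. For $|v|\le\sqrt\alpha/4$ we have $\E e^{v^\top u}=e^{|v|^2/2+U_x(iv)}\le e^{|v|^2}$. A union bound over a $\frac12$-net of the unit sphere gives
\[
\Pr(|u|>\rho)\le5^ne^{-\rho^2/16}\le e^{-\rho^2/20}.
\]

Suppose first that $\ep\ge2e^{-\rho^2/20}$. It suffices to sample from $g_x$ restricted to $B_\rho$, with error $\ep/2$. There $\log g_x$ is concave by Theorem~\ref{t:main}. It is also $7r$-Lipschitz, because $|\partial_v\log g_x|=|[\ell]_U|\le7r$ for unit $v$.

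Run the lazy Metropolis ball walk from a uniform point of $B_\rho$, with step radius $s=c/(r\sqrt n)$ for a small constant $c$. A constant fraction of each proposal ball lies in $B_\rho$, and these proposals are accepted with probability at least $1/2$. So points at distance at most $cs/\sqrt n$ have one-step laws with constant overlap. We use two results of \cite{LS}. First, for a log-concave distribution $P$ on $B_\rho$ and a partition into sets $S_1,S_2,S_3$,
\[
P(S_3)\ge\rho^{-1}\operatorname{dist}(S_1,S_2)\min\{P(S_1),P(S_2)\}.
\]
With the overlap bound, this gives conductance $\phi\ge c's/(\rho\sqrt n)$. Second, a lazy reversible chain whose initial density ratio is at most $w$ has error at most $\sqrt w(1-\phi^2/2)^\tau$ after $\tau$ steps. Here $w\le e^{14r\rho}$, so $\tau=\poly(\alpha)\log(1/\ep)$ steps give error $\ep/4$. In each step we call Lemma~\ref{l:eval} with accuracy and failure probability $\ep/(100\tau)$. The resulting walk can be coupled to agree with the exact one with probability $1-\ep/4$.

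Suppose next that $\ep<2e^{-\rho^2/20}$, so that $2^n\le\poly(1/\ep)$. We use rejection sampling with the envelope \eqref{e:env}. Since $\int e^{-\sqrt n|u|}du\le(2\pi e)^{n/2}$, a proposal is accepted with probability at least $200^{-n}$. So $\tau=\lceil200^n\log(4/\ep)\rceil$ proposals suffice with probability $1-\ep/4$. For a proposal, $\sqrt n|u|$ is a gamma variable of shape $n$. With probability $1-\ep/4$, all proposals therefore satisfy $\sqrt n|u|\le2n+2\log(4\tau/\ep)$. On this event the envelope is at least $1/\poly(1/\ep)$. Part 1 of Lemma~\ref{l:eval} then gives each acceptance probability in polynomial time, with error and failure probability $\ep/(4\tau)$.

\emph{Part 3.} For this part only, take $r^2=1000\nu$. Let
\[
\Theta=10^{-5}\sqrt\alpha/r,\qquad U^\theta(z)=\theta^{-2}U_x(\theta z)=\sum_{l\ge3}\theta^{l-2}Q_l(iz).
\]
Since $C$ is large, $\Theta^2\ge4\alpha/(C\nu)\ge4$. By \eqref{e:cubic}, $\|U^\theta\|\le\kappa r^2=\nu$ for complex $|\theta|\le\Theta$. By Theorem~\ref{t:zero}, $F(\theta)=I_{U^\theta}(1)/\gamma(B_r)$ has no zeros in this disc. Also $F(0)=1$ and $\log|F|\le\nu$. By Carath\'eodory's inequality, the $j$th Taylor coefficient of $\log F$ has modulus at most $2\nu\Theta^{-j}$. The terms of degree at most $2J+3$ thus give $\log F(1)$ within $\ep/4$. The bound \eqref{e:tail} holds for this $r$ as well, so $\gamma(B_r)F(1)$ approximates $g_x(0)$ with relative error at most $\ep/4$.

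These coefficients of $\log F$ are determined recursively by those of $F$. The latter are Gaussian integrals over $B_r$ of polynomials of degree $O(J)$, formed from $Q_3,\dots,Q_{2J+5}$. By interpolation and polarization, we can expand these polynomials into monomials in time $\poly(d)(2n)^{O(J)}$. The integral of a monomial is an explicit spherical moment times an incomplete gamma function.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:inf}]
Let $M(z)=I+2\sum_iz_iA_i$. Take $p=\det M$, $D=\{M\succ0\}$, $n=m$ and $\alpha=k/2$. Then $e^\Phi$ is the Laplace transform of $y$ for $\Sigma=0$, and of the observation for $\Sigma=\sigma^2I$. The first choice gives log-concavity. From now on we use the second, so that the evidence is $R(b)$.

We first find $x$ such that $u=H_x^{-1/2}(b-y_x)$ has $|u|\le1$. The function $\Psi(z)=\Phi(z)+z^\top b$ is self-concordant, and $|u|$ is its Newton decrement at $x$. Thus $\Psi(x)-\min\Psi\ge|u|-\log(1+|u|)$ \cite{NN}, and it suffices to minimize $\Psi$ within $1/4$. By strong convexity, the minimizer satisfies $|z_*|\le|\nabla\Psi(0)|/\sigma^2$. The equation $z_*^\top\nabla\Psi(z_*)=0$ reads
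\[
\tfrac k2\bigl(\Tr M(z_*)^{-1}-d\bigr)=-\sigma^2|z_*|^2-z_*^\top b\le|b|^2/(4\sigma^2).
\]
Hence $\|H_{z_*}\|_{\rm op}\le\poly(N)$. By \eqref{e:cubic}, the set $\{\Psi\le\min\Psi+\frac14\}$ contains a ball of radius $1/\poly(N)$ around $z_*$. The ellipsoid method therefore finds $x$ in time $\poly(d,m,\log N)$, and Theorem~\ref{t:alg} then estimates $R(b)$.

The function $b\mapsto R(b)\,\E[XX^\top\mid b]$ has Laplace transform $kM(z)^{-1}e^{\Phi(z)}$. Inverting it as in \eqref{e:g} gives
\[
\E[XX^\top\mid b]=k\,M(x)^{-1/2}[h]_U\,M(x)^{-1/2},\qquad h(z)=(I+i\Lambda(z))^{-1},
\]
where $\Lambda(z)=2\sum_j(H_x^{-1/2}z)_j\,M(x)^{-1/2}A_jM(x)^{-1/2}$. We have $\|\Lambda(z)\|_F\le|z|/\sqrt\alpha$, and $\Lambda(z)$ is real symmetric for real $z$. So $\|h\|_{\rm op}\le1$ on $\R^m$ and $\|h-I\|_{\rm op}\le10^{-6}$ on $\B_{3r}$. Applying Theorem~\ref{t:zero} and \eqref{e:full} to $v^\top(h-I)v$ for unit $v$ gives $[h]_U\succeq\frac12I$. It now suffices to estimate each entry of $[h]_U$ within $\ep/(2d)$ by Lemma~\ref{l:eval}, and to take the real symmetric part.
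\end{proof}

\section{Conclusion}

Riesz kernels of hyperbolic polynomials are positive, log-concave and efficiently computable once the exponent is a large multiple of the number of variables. We have determined the order of this threshold but not its exact value, and our constant $C$ is very large. It is natural to ask whether the Lorentz form is extremal, that is, whether for homogeneous $p$ positivity always holds for $\alpha\ge(n-2)/2$ and log-concavity for $\alpha\ge n/2$ when $n\ge2$.

Two algorithmic questions also remain. Our sampler has cost polynomial in $1/\ep$; can it be made exact, as the sampler of \cite{GLLR} is? And Corollary~\ref{c:inf} concerns ranks above the number of measurements. Which conditions on the $A_i$ allow the complex diffusion to work at lower rank?

\appendix
\section{Tail calculations}

\begin{lem}\label{l:student}
If $\alpha\ge8(n+2)$ and $0\le r\le\sqrt\alpha$, then
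\[
(2\pi)^{-n/2}\int_{|t|\ge r}(1+|t|^2)(1+|t|^2/\alpha)^{-\alpha/2}\,dt\le8\cdot3^ne^{-r^2/8}.
\]
\end{lem}
\begin{proof}
Put $\beta=\alpha/8$ and $f(t)=(1+|t|^2/\alpha)^{-\beta}$, so that the integrand is $(1+|t|^2)f^4$. Bernoulli's inequality gives $(1+|t|^2)f\le8$. Since $\log(1+s)\ge s/2$ on $[0,1]$, we have $f^2\le e^{-r^2/8}$ for $|t|\ge r$. Finally, by log-convexity of $\Gamma$,
\[
\int f=(\pi\alpha)^{n/2}\frac{\Gamma(\beta-n/2)}{\Gamma(\beta)}\le\Bigl(\frac{\pi\alpha}{\beta-n/2-1}\Bigr)^{n/2}\le(16\pi)^{n/2}.\qedhere
\]
\end{proof}

\begin{lem}\label{l:gauss}
Let $r^2\ge4n$ and $q=e^{n-r^2/64}$. Then $\gamma(|t|>r/2)\le q$, and the surface integral of $\gamma$ over $\partial B_r$ is at most $2q/r$. The Ornstein--Uhlenbeck process in \eqref{e:contract} satisfies
\[
\Pr\Bigl(\sup_{s'\le s}|G_{s'}|\ge r/4\Bigr)\le(1+s)q.
\]
\end{lem}
\begin{proof}
Let $f(t)=e^{|t|^2/4}$. Since $\int f\,d\gamma=2^{n/2}$, Markov's inequality gives the first claim. The surface integral is the density of $|t|$ at $r$. This density decreases on $[r/2,r]$, which gives the second claim. For the third, note that
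\[
\Delta f-t^\top\nabla f=(n/2-|t|^2/4)f\le\tfrac n2e^{n/2}\le e^n.
\]
Let $\tau$ be the first time that $|G|=r/4$. Dynkin's formula gives $\E f(G_{s\wedge\tau})\le1+se^n$, while $f(G_\tau)=e^{r^2/64}$.
\end{proof}

\end{document}
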